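# Smoothness Thresholds of $\mathcal H_\infty$ Past Energy Functions for Stable Polynomial Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al'brekht's method can now produce Taylor coefficients of nonlinear balancing energy functions for models with a thousand states. We ask up to what energy these coefficients describe the past energy function. We consider polynomial control-affine systems with a stable, controllable linearization, subject to a gain bound when $\gamma<1$. The past energy is shown to be analytic up to an energy proportional to the smallest eigenvalue of the controllability Gramian. Under an explicit Lie bracket condition, which holds for generic quadratic drift, it ceases to be continuously differentiable at a comparable energy. The two bounds differ by a factor polynomial in the dimension, the coefficient and stability bounds, and the inverse size of the bracket. In contrast, the future energy and the convex conjugate of the past energy converge on a ball whose radius depends only on the degree and on the coefficient and stability bounds. For a single-input finite difference model of Burgers' equation with $n$ grid points, smoothness is lost at energy $(3+2\sqrt2)^{-2n}$, up to powers of $n$.

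## I. Introduction

Discretized physical models often have many states and few actuators. Most state directions are then hard to reach, and balanced truncation (BT) uses this fact to reduce the model. Scherpen extended BT to nonlinear systems by replacing the two Gramians with a past and a future energy function [1], [2]. These functions solve Hamilton–Jacobi–Bellman (HJB) equations, and the theory applies on a neighborhood of the equilibrium where both are smooth.

The computational side of this theory has advanced quickly. Kramer et al. [3] and Corbin and Kramer [4] made Al'brekht's power series method [5], [6] scalable, the latter for general polynomial systems. Balancing transformations and reduced models have since been built from the computed coefficients [7], [8].

Much less is known about the size of the neighborhood. In [4], the region of convergence is examined numerically for a scalar model, and the high-dimensional experiments concern the future energy. Sadegh and Almubarak [9] describe the region of convergence for regulator problems by a root test on the coefficients. In the scalar case it can be read from a closed-form solution [10]. For the closely related quasipotential of large deviation theory, Day and Darden [11] prove smoothness on a dense open set containing the equilibrium. Bertini et al. [12] find nonsmooth points for a Burgers quasipotential at small viscosity. Sun and Motter [13] observed that ill-conditioned Gramians obstruct local control of networks. We know of no earlier result that determines the size of the balancing neighborhood from the system data.

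We show that this size is generically set by the least controllable direction. Let $P$ be the controllability Gramian of a stable, controllable linearization, and let $e_*$ be the energy up to which the past energy is continuously differentiable. Under Assumption 1 below, we make three contributions.

1. We prove that $e_*$ is at least a multiple of $\lambda_{\min}(P)$. When a Lie bracket has a nonzero component in the least controllable direction, we prove an upper bound that matches up to polynomial factors. For small $\lambda_{\min}(P)$, the same obstruction confines the Taylor series and all input-normal coordinates.
2. We show that the future energy and the convex conjugate of the past energy are free of this obstruction.
3. We determine the exact exponential rate at which $e_*$ decays for a semidiscretized Burgers equation.

The upper bound comes from an extremal of very small energy whose second variation has more than $n$ negative directions. Its qualitative ingredients are classical. Smooth HJB solutions certify the optimality of extremals, and oscillating variations produce the brackets in the Goh and generalized Legendre conditions [14, Chs. 17 and 20], [15]. A similar mechanism makes the cut locus approach the base point in sub-Riemannian geometry [16]. What we add is the construction of such an extremal at the scale of the Gramian, with polynomial control of all constants.

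Section II fixes the setting, and Section III states and proves the general results. Section IV gives two planar examples, Section V treats Burgers' equation, and Section VI discusses limitations.

## II. Preliminaries and Background

### A. Notation and Standing Assumptions

As in [4], consider a system with $n$ states and $m\le n$ inputs,

$$
\dot x=f(x)+g(x)u,\qquad y=h(x), \tag{1}
$$

where

$$
f=Ax+\sum_{k=2}^{\ell}F_kx^{\otimes k},\qquad
g=B+\sum_{k=1}^{\ell}G_k(x^{\otimes k}\otimes I_m),\qquad
h=Cx+\sum_{k=2}^{\ell}H_kx^{\otimes k}.
$$

Put $\eta=1-\gamma^{-2}$. We include the open-loop case $\eta=0$ and the limit $\eta=1$. Norms are Euclidean for vectors, spectral for matrices, and $L^2$ for signals.

**Assumption 1.** The pair $(A,B)$ is controllable, and $\Lambda\ge2$ is such that:

1. $\|e^{At}\|\le\Lambda e^{-t/\Lambda}$ for $t\ge0$;
2. $|\eta|$ and the norms of all coefficient matrices are at most $\Lambda$;
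3. the linearized system on $(-\infty,0]$, started from rest, satisfies $\|u\|^2+\eta\|y\|^2\ge\|u\|^2/\Lambda$.

The third condition is automatic for $\eta\ge0$. Assumption 1 is in force throughout.

The letter $M$ denotes a power of $\Lambda$ whose exponent depends only on $\ell$. It may increase from line to line, and it absorbs numerical constants. We write

$$
P=\int_0^\infty e^{At}BB^\top e^{A^\top t}\,dt,\qquad
\sigma^2=\lambda_{\min}(P)\le M,\qquad
\|\xi\|_P^2=\xi^\top P\xi .
$$

Gradients and transposes are extended to complex arguments without conjugation. We use the following standard form of the implicit function theorem.

**Lemma 1.** *Let $Z$ be a holomorphic map between Banach spaces, defined near the ball $\|z\|\le r$. Suppose that $\|DZ(0)^{-1}\|\le\Gamma$, that $DZ$ is $K$-Lipschitz on the ball, and that*

$$
2\Gamma Kr\le1,\qquad 2\Gamma\|Z(0)\|<r .
$$

*Then $Z$ has exactly one zero in the ball, and its norm is at most $2\Gamma\|Z(0)\|$. The zero is real if $Z$ is real. It depends holomorphically on any parameter on which $Z$ does.*

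*Proof.* The map $z\mapsto z-DZ(0)^{-1}Z(z)$ is a $\tfrac12$-contraction of the ball. ∎

### B. Energy Functions for $\mathcal H_\infty$ Balancing

For $u\in L^2(-\infty,0)$, let $x_u$ solve (1) with $x_u(-\infty)=0$. Define the endpoint map and the cost by

$$
\Psi(u)=x_u(0),\qquad J(u)=\int_{-\infty}^0L(x_u,u)\,dt,\qquad
L(x,u)=\tfrac12u^\top u+\tfrac\eta2h(x)^\top h(x).
$$

Set $\Psi_1=D\Psi(0)$ and $J_2=D^2J(0)$. Then $\Psi_1\Psi_1^\top=P$ and $\Lambda^{-1}I\le J_2\le MI$.

**Lemma 2.** *There is $r_0=1/M$ such that, on the complex ball $\|u\|<r_0$, the map $u\mapsto x_u$ is well defined and holomorphic into $L^2\cap L^\infty$, with norm at most $M\|u\|$. The first three derivatives of $\Psi$ and $J$ are bounded there by $M$. For real $u$ in this ball,*

$$
D^2J(u)\ge \frac{I}{2\Lambda},\qquad \frac{\|u\|^2}{4\Lambda}\le J(u)\le M\|u\|^2. \tag{2}
$$

*Proof.* Let $X$ consist of the continuous $L^2$ functions that vanish at $-\infty$, with the larger of the $L^2$ and supremum norms. Convolution with $e^{At}$ maps $L^2$ into $X$ with norm at most $\Lambda^2$. Hence

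$$
Z(x)(t)=x(t)-\int_{-\infty}^te^{A(t-s)}\big[f(x)-Ax+g(x)u\big](s)\,ds
$$

is a polynomial map on $X$. For $\|u\|\le1$ we have $\|Z(0)\|\le M\|u\|$ and $\|DZ(0)-I\|\le M\|u\|$, and $DZ$ is $M$-Lipschitz on the unit ball. Lemma 1 gives $x_u$ for $\|u\|<1/M$. Any two solutions that vanish at $-\infty$ agree near $-\infty$, by the same contraction in the supremum norm, and so agree everywhere.

Cauchy's estimates on a smaller ball bound the derivatives. Shrinking the ball once more gives (2). ∎

Fix this $r_0$. The *past energy* is

$$
\mathcal E^-(x)=\inf\{J(u):\ \|u\|<r_0,\ \Psi(u)=x\},
$$

with $\inf\emptyset=+\infty$. We study energies below $\bar e=r_0^2/(16\Lambda)$. By (2), inputs with such a cost satisfy $\|u\|<r_0/2$. For $\eta\ge0$, removing the restriction $\|u\|<r_0$ changes no value below $\bar e$.

The *future energy* $\mathcal E^+(x_0)$ is the minimum (for $\eta>0$) or maximum (for $\eta<0$) of $\frac12\int_0^\infty(\|y\|^2+\|u\|^2/\eta)\,dt$ with $x(0)=x_0$, again over a small ball of inputs. For $\eta=0$ it is $\frac12\int_0^\infty\|y\|^2dt$ with $u=0$.

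The past HJB equation is

$$
\mathcal H(x,\nabla E(x))=0,\qquad
\mathcal H(x,p)=p^\top f(x)+\tfrac12\|g(x)^\top p\|^2-\tfrac\eta2\|h(x)\|^2. \tag{3}
$$

By the Taylor series of $\mathcal E^-$ we mean its expansion $\sum_k\mathcal E_k(x)$ into homogeneous terms $\mathcal E_k(x)=\frac12v_k^\top x^{\otimes k}$. These are the terms computed in [4, Thm. 1].

**Definition 1.** The *smoothness threshold* $e_*$ is the supremum of all $e<\bar e$ such that $\mathcal E^-$ is finite and $C^1$ on a neighborhood of $\{\mathcal E^-\le e\}$.

**Definition 2.** A real pair $(u,p)$ with $\|u\|<r_0$ and $p\in\mathbb R^n$ is an *extremal* if $\nabla J(u)=D\Psi(u)^\top p$.

## III. The Smoothness Threshold for Polynomial Control-Affine Systems

For unit vectors $a_1,a_2\in\mathbb R^m$, put $g_i=g(\cdot)a_i$, $b_i=Ba_i$ and $N_i=Dg_i(0)$. With the convention $[X,Y]=DY\,X-DX\,Y$, we have

$$
[g_1,[g_1,f]](0)=2F_2(b_1\otimes b_1)+AN_1b_1-2N_1Ab_1, \tag{4}
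$$

$$
[g_1,g_2](0)=N_2b_1-N_1b_2. \tag{5}
$$

For a unit vector $\xi\in\mathbb R^n$, let $\beta(\xi)$ be the maximum of $|\xi^\top w|$ over all vectors $w$ of the form (4) or (5). Note that $\beta(\xi)\le M$.

### A. Main Results: Lower and Upper Bounds

**Theorem 1 (Lower bound).** *The past energy is analytic and equal to the sum of its Taylor series on the ellipsoid $x^\top P^{-1}x<\sigma^2/M$. Moreover, $e_*\ge\sigma^2/M$.*

**Theorem 2 (Upper bound).** *Let $\xi$ be a unit vector with $\beta=\beta(\xi)>0$, and put $\kappa=mn^6/\beta^9$. Suppose that*

$$
M\kappa^2\|\xi\|_P\le1. \tag{6}
$$

*Then there is an input $u$ with $\|u\|\le\varepsilon:=M\kappa\|\xi\|_P$ that has the following property. No open set containing the origin and the trajectory $x_u$ carries a $C^1$ solution of (3) that agrees with $\mathcal E^-$ near the origin. In particular, $e_*\le M\varepsilon^2$.*

We prove Theorem 1 first, and then prepare the proof of Theorem 2 with three lemmas.

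*Proof of Theorem 1.* Let $\Phi=P^{-1/2}\Psi$ and $\Phi_1=D\Phi(0)$. Then $\Phi_1\Phi_1^\top=I$, and the second and third derivatives of $\Phi$ are bounded by $M/\sigma$. In particular,

$$
\|P^{-1/2}\Psi(u)\|\le\|u\|+M\|u\|^2/\sigma. \tag{7}
$$

For a parameter $z\in\mathbb C^n$, consider

$$
Z(u,q)=\big(\nabla J(u)-D\Phi(u)^\top q,\ \Phi(u)-z\big),\qquad
DZ(0)=\begin{bmatrix}J_2&-\Phi_1^\top\\ \Phi_1&0\end{bmatrix}.
$$

Both $J_2$ and the Schur complement $\Phi_1J_2^{-1}\Phi_1^\top$ lie between $I/M$ and $MI$, so $\|DZ(0)^{-1}\|\le M$. Also, $DZ$ is $(M/\sigma)$-Lipschitz on the ball of radius $r_0$. For $\|z\|<\sigma/M$, Lemma 1 therefore gives a holomorphic, locally unique zero $(u(z),q(z))$ of norm at most $M\|z\|$.

Let $z$ be real. On the whole ball $\|u\|<r_0$, the Hessian of $J-q(z)^\top\Phi$ is at least $1/(2\Lambda)-M\|z\|/\sigma$. This is positive after shrinking the range of $z$ by a factor $M$. Hence $u(z)$ minimizes $J$ subject to $\Phi(u)=z$, and

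$$
\mathcal E^-(P^{1/2}z)=J(u(z)).
$$

A holomorphic function on a ball is the sum of its homogeneous expansion, which proves the first claim. By (2) and (7), the ellipsoid contains $\{\mathcal E^-\le\sigma^2/M\}$ for a larger $M$. This proves the second claim. ∎

The gradient of $z\mapsto J(u(z))$ is $q(z)$. Local uniqueness of the zero therefore gives

$$
p=\nabla\mathcal E^-(\Psi(u))\quad\text{for every extremal }(u,p)\text{ sufficiently close to }(0,0). \tag{8}
$$

For any $C^1$ function $E$ and any trajectory in its domain, completing the square gives

$$
\int_{t_1}^{t_2}L\,dt-E(x(t_2))+E(x(t_1))
=\int_{t_1}^{t_2}\Big(\tfrac12\|u-g^\top\nabla E\|^2-\mathcal H(x,\nabla E)\Big)dt. \tag{9}
$$

**Lemma 3.** *The past energy solves (3) on every open set where it is $C^1$ and smaller than $\bar e$.*

*Proof.* This is the usual dynamic programming argument. Fix $x_0$ in the set, and take $E=\mathcal E^-$ in (9). Continue nearly optimal inputs for $x_0$ by the constant input $g(x_0)^\top\nabla E(x_0)$ for a short time. On the added interval, the left side of (9) is nonnegative. Letting its length tend to zero gives $\mathcal H\le0$ at $x_0$.

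Suppose that $\mathcal H(x,\nabla E)\le-c<0$ near $x_0$. The derivatives $\dot x_u$ are uniformly bounded in $L^2$. Hence all trajectories ending at $x_0$ stay in this neighborhood during a common interval $[-\tau,0]$. By (9), each has cost at least $\mathcal E^-(x_0)+c\tau$, a contradiction. ∎

**Lemma 4.** *Let $\Omega\ni0$ be open, and let $E\in C^1(\Omega)$ solve (3) and agree with $\mathcal E^-$ near $0$. If $(u,p)$ is an extremal whose trajectory lies in $\Omega$, then*

$$
D^2J(u)-p^\top D^2\Psi(u)\ge0\quad\text{on }\ker D\Psi(u).
$$

*Proof.* Write $x=x_u$, and let $p(t)$ solve the adjoint equation

$$
-\dot p=\nabla_x\big[p^\top(f+gu)-L\big],\qquad p(0)=p .
$$

Testing the extremal condition against compactly supported variations shows that it is equivalent to $u(t)=g(x(t))^\top p(t)$. Thus $(x(t),p(t))$ solves Hamilton's equations for $\mathcal H$. It also follows that each shifted input $u^t=u(t+\cdot)$ forms an extremal with the multiplier $p(t)$.

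As $t\to-\infty$, we have $u^t\to0$ and $\nabla J(u^t)\to0$, while $D\Psi(u^t)$ tends to the surjective map $\Psi_1$. Hence $p(t)\to0$. By (8),

$$
p(t)=\nabla E(x(t)) \tag{10}
$$

for all sufficiently negative $t$.

Suppose that (10) holds at some $t_0<0$. Peano's theorem gives a solution $\tilde x$ of $\dot x=f+gg^\top\nabla E$ on some interval $[t_0,t_2]$, starting at $x(t_0)$. Put $\tilde u=g(\tilde x)^\top\nabla E(\tilde x)$. Let $\tilde p$ solve the adjoint equation along $(\tilde x,\tilde u)$ with $\tilde p(t_2)=\nabla E(\tilde x(t_2))$.

Fix $t_1\in[t_0,t_2]$, keep the input $\tilde u$, and vary the state at time $t_1$. The left side of (9) is nonnegative and vanishes at $\tilde x(t_1)$. Its gradient there, which is $\nabla E(\tilde x(t_1))-\tilde p(t_1)$, must vanish. So $(\tilde x,\tilde p)$ solves Hamilton's equations with the same value at $t_0$ as $(x,p)$. These equations are polynomial, so the two solutions coincide. Thus (10) extends past $t_0$, and by continuity it holds for all $t\le0$.

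Now let $t_1\to-\infty$ and $t_2=0$ in (9). We obtain $J(u)=E(\Psi(u))$. We also obtain $J(u')\ge E(\Psi(u'))$ for all $u'$ near $u$, because their trajectories remain in $\Omega$.

For $v\in\ker D\Psi(u)$ we have $\Psi(u+sv)-\Psi(u)=O(s^2)$. Since $\nabla E(\Psi(u))=p$,

$$
J(u+sv)-J(u)\ge p^\top\big(\Psi(u+sv)-\Psi(u)\big)+o(s^2).
$$

The terms of order $s^2$ give the claim. ∎

**Lemma 5.** *Let $\xi$ be a unit vector, and regard $Q=\xi^\top D^2\Psi(0)$ as a self-adjoint operator on $L^2$.*

*(a) Its Hilbert–Schmidt norm satisfies $\|Q\|_{\rm HS}^2\le Mm$.*

*(b) If $\xi^\top w=\beta>0$ for a vector $w$ of the form (4) or (5), then $\langle v,Qv\rangle\ge\beta^3\|v\|^2/(Mn^2)$ on a subspace of dimension $n+1$.*

*Proof.* Let $x$ be the response of the linearized system to $v$, and put $\zeta(t)=e^{-A^\top t}\xi$ for $t\le0$. Variation of constants gives

$$
\langle v,Qv\rangle=2\int_{-\infty}^0\zeta^\top\big[F_2(x\otimes x)+G_1(x\otimes v)\big]dt. \tag{11}
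$$

(a) Insert $x(t)=\int_{-\infty}^te^{A(t-s)}Bv(s)\,ds$ into (11). For $t_1\le t_2\le0$, the resulting $m\times m$ kernel has norm at most

$$
M\int_{t_2}^0e^{(t_1+t_2-t)/\Lambda}dt+Me^{t_2/\Lambda}e^{-(t_2-t_1)/\Lambda}\le Me^{t_1/\Lambda}.
$$

Its squared Frobenius norm is at most $m$ times the square of this bound. Integration proves (a).

(b) Let $0<\tau\le1$, and divide $(-\tau,0)$ into $n+1$ intervals of length $d=\tau/(n+1)$. The functions $\zeta$ and $\dot\zeta=-A^\top\zeta$ are bounded by $M$. Hence $\zeta^\top w=\beta+O(M\tau)$ on $(-\tau,0)$.

Suppose first that $w$ is given by (4). Take $v=a_1\ddot\phi$ with $\phi\in C_c^\infty(-\tau,0)$. Then

$$
x=b_1\dot\phi+Ab_1\phi+\rho,\qquad \dot\rho=A\rho+A^2b_1\phi ,
$$

and $\|\rho\|+\|\dot\rho\|\le M\|\phi\|\le M\tau\|\dot\phi\|$. Up to errors $O(M\tau)\|\dot\phi\|^2$, substitution and integration by parts give

$$
\begin{aligned}
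2\int\zeta^\top F_2(x\otimes x)&\simeq2\int\zeta^\top F_2(b_1\otimes b_1)\,\dot\phi^2,\\
2\int\zeta^\top N_1b_1\,\dot\phi\ddot\phi&=\int\zeta^\top AN_1b_1\,\dot\phi^2,\\
2\int\zeta^\top N_1(Ab_1\phi+\rho)\,\ddot\phi&\simeq-2\int\zeta^\top N_1Ab_1\,\dot\phi^2 .
\end{aligned}
$$

Their sum is $\langle v,Qv\rangle=(\beta+O(M\tau))\|\dot\phi\|^2$. Choose $\tau=\beta/M$ so that the factor is at least $\beta/2$.

Now let $\phi$ range over the span of $n+1$ rescaled copies of a fixed bump function, one in each interval. On this span, $\|\dot\phi\|^2=cd^2\|v\|^2$ with an absolute constant $c>0$. This proves (b) in the first case.

Suppose next that $w$ is given by (5). Take $v=a_1\dot\phi+a_2\dot\psi$ with $\phi,\psi\in C_c^\infty(-\tau,0)$. Then $x=b_1\phi+b_2\psi+\rho$, where $\|\rho\|+\|\dot\rho\|\le M(\|\phi\|+\|\psi\|)$. Integration by parts gives

$$
\langle v,Qv\rangle=2\int\zeta^\top w\,\phi\dot\psi+O(M)\big(\|\phi\|^2+\|\psi\|^2\big).
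$$

Fix $\phi_0,\psi_0\in C_c^\infty(0,1)$ with $\int\phi_0\dot\psi_0=1$. On the $j$th interval, let $(\phi,\psi)$ be $c_j$ times $(\phi_0,\psi_0)$, rescaled in time. Then

$$
\langle v,Qv\rangle=(2\beta+O(M\tau))\sum_jc_j^2,\qquad \|v\|^2\le \frac Md\sum_jc_j^2 .
$$

With $\tau=\beta/M$, this gives the lower bound $\beta^2/(Mn)$ on a subspace of dimension $n+1$. That suffices because $\beta\le M$. ∎

*Proof of Theorem 2.* After changing the sign of $\xi$ if necessary, Lemma 5(b) applies. Put $\tilde Q=J_2^{-1/2}QJ_2^{-1/2}$. By the min–max principle, $\tilde Q$ has at least $n+1$ eigenvalues that are at least

$$
\mu:=\beta^3/(Mn^2)\le1 .
$$

By Lemma 5(a), at most $Mm/\mu^2$ eigenvalues exceed $\mu/4$. They divide $(\mu/4,3\mu/4)$ into subintervals. Let $\theta$ be the midpoint of the longest one. Its distance from the spectrum is at least $\mu^3/(Mm)$.

Choose the multiplier $p=\xi/\theta$, and let

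$$
Z(u)=\nabla J(u)-D\Psi(u)^\top p,\qquad DZ(0)=J_2^{1/2}\big(I-\tilde Q/\theta\big)J_2^{1/2}.
$$

Then $\|DZ(0)^{-1}\|\le\Gamma:=Mm/\mu^2$. The negative spectral subspace of $DZ(0)$ has dimension at least $n+1$, and $DZ(0)\le-I/\Gamma$ on it. Moreover, $DZ$ is Lipschitz with constant $K=M/\mu$.

Although the multiplier is not small, the residual is:

$$
\|Z(0)\|=\|\Psi_1^\top\xi\|/\theta\le4\|\xi\|_P/\mu .
$$

Apply Lemma 1 with $r=1/(2\Gamma K)$, which is less than $r_0$ for large $M$. The required inequality $4\Gamma^2K\|Z(0)\|<1$ follows from (6), because $m/\mu^3\le M\kappa$. We obtain an extremal $(u,p)$ with

$$
\|u\|\le8\Gamma\|\xi\|_P/\mu\le\varepsilon,\qquad \|DZ(u)-DZ(0)\|\le1/(2\Gamma).
$$

Thus $DZ(u)=D^2J(u)-p^\top D^2\Psi(u)$ is negative definite on a subspace of dimension $n+1$. This subspace meets $\ker D\Psi(u)$ nontrivially, since the kernel has codimension at most $n$. Lemma 4 now excludes a $C^1$ solution.

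Finally, along this trajectory,

$$
\mathcal E^-(x_u(t))\le J(u^t)\le M\varepsilon^2. \tag{12}
$$

If $e_*$ exceeded this bound, Lemma 3 would make $\mathcal E^-$ itself an excluded solution. ∎

**Corollary 1 (Two-sided bound).** *Let $\xi$ be a unit eigenvector of $P$ for $\lambda_{\min}(P)$. If $\beta(\xi)>0$, then, with $\kappa$ as in Theorem 2,*

$$
\lambda_{\min}(P)/M\ \le\ e_*\ \le\ M\kappa^4\lambda_{\min}(P). \tag{13}
$$

*Proof.* Here $\|\xi\|_P=\sigma$. If (6) holds, use Theorem 2 and $\kappa\ge1/M$. Otherwise, $e_*\le1\le M\kappa^4\sigma^2$. ∎

**Remark 1 (Genericity).** The eigenvector $\xi$ depends only on $(A,B)$. By (4), the condition $\beta(\xi)=0$ confines $F_2$ to an affine hyperplane, whatever the other nonlinear terms are.

For a quantitative version, add independent $\mathcal N(0,t^2)$ variables to the entries of any $F_2$, and choose $a_1$ with $\|Ba_1\|=\|B\|$. The component of (4) along $\xi$ is then Gaussian with standard deviation $2t\|B\|^2$. So $\beta(\xi)\ge\delta t\|B\|^2$ with probability at least $1-\delta$, and (13) applies with $\Lambda$ chosen for the perturbed system.

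**Remark 2.** The Riccati solution $V_2=\nabla^2\mathcal E^-(0)$ satisfies $V_2^{-1}=\Psi_1J_2^{-1}\Psi_1^\top$, which lies between $P/M$ and $MP$. One may therefore replace $\lambda_{\min}(P)$ in (13) by $1/\|V_2\|$. This number is available after the first step of the algorithm in [4].

A nonsmooth point might seem avoidable in computations. The next result shows that the obstruction affects the Taylor series at most states, and the balancing coordinates as well.

**Corollary 2 (Taylor series and input-normal coordinates).** *Assume the hypotheses of Theorem 2, and let $R>0$.*

*(a) The Taylor series of $\mathcal E^-$ converges on at most a fraction $Mn\varepsilon/R$ of the volume of the ball $\|x\|\le R$. It converges on at most a fraction $Mn(\varepsilon+\varepsilon^2/\sigma)/R$ of the ellipsoid $x^\top P^{-1}x\le R^2$.*

*(b) Let $R^2\le2\bar e$. Suppose that $\Theta$ is a $C^1$ diffeomorphism of $\{\|z\|<R\}$ onto an open set, with $\Theta(0)=0$ and $\mathcal E^-(\Theta(z))=\frac12\|z\|^2$. Then $R\le M\varepsilon$.*

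*Proof.* (a) We use the Brudnyi–Ganzburg inequality [17]. It states that if a polynomial of degree $k$ is bounded by $1$ on a measurable subset of relative volume $\delta$ of a convex body in $\mathbb R^n$, then it is bounded by $(4n/\delta)^k$ on the body.

Let $\mathcal K$ be the ball $\|x\|\le M\varepsilon$ or the ellipsoid $\|P^{-1/2}x\|\le M(\varepsilon+\varepsilon^2/\sigma)$. By Lemma 2 and (7), applied to the shifted inputs, its interior contains the trajectory from Theorem 2.

Suppose that the series converges on a subset of $\nu\mathcal K$ of relative volume greater than $4n/\nu$. Then a single constant $c$ bounds all the $|\mathcal E_k|$ on a subset of relative volume $\delta>4n/\nu$. The cited inequality and homogeneity give

$$
|\mathcal E_k|\le c\,\vartheta^k\quad\text{on }\mathcal K,\qquad \vartheta=4n/(\delta\nu)<1 .
$$

Markov's inequality on line segments gives $\nabla\mathcal E_k=O(k^2\vartheta^k)$ locally uniformly in the interior of $\mathcal K$. The sum is therefore $C^1$ there, and it agrees with $\mathcal E^-$ near $0$.

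Inserting the sum into (3) produces an absolutely convergent series of homogeneous polynomials. All of them vanish, because (3) holds near $0$. This contradicts Theorem 2.

(b) By Lemma 3, $\mathcal E^-$ is a $C^1$ solution of (3) on the image $\Omega$ of $\Theta$. Suppose that $R^2/2$ exceeds the bound in (12). The trajectory from Theorem 2 starts in $\Omega$, and while it is there it stays in the compact subset $\Theta(\{\frac12\|z\|^2\le M\varepsilon^2\})$. So it never leaves $\Omega$, contradicting Theorem 2. ∎

### B. Dependence on the State Dimension

The rapid decay of Gramian eigenvalues is well known [18], [19]. We include an elementary version suited to Assumption 1.

**Proposition 1.** *We have $\lambda_{\min}(P)\le\Lambda^5\exp\big(-(n/m-1)/(8\Lambda^2)\big)$.*

*Proof.* Let $k=\lceil n/m\rceil-1$. Since $km<n$, some unit vector $\xi$ is orthogonal to the columns of $B,AB,\dots,A^{k-1}B$. The function $\phi(t)=\|\xi^\top e^{At}B\|$ is bounded by $\Lambda^2e^{-t/\Lambda}$. By Taylor's theorem it is also bounded by $\Lambda^2(\Lambda t)^k/k!$.

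Use the first bound for $t\ge k/(8\Lambda)$ and the second for smaller $t$. This gives $\sup\phi\le\Lambda^2e^{-k/(8\Lambda^2)}$. Finally, $\xi^\top P\xi=\int\phi^2\le\Lambda^3\sup\phi$. ∎

Consider a family of systems with $\Lambda$, $\ell$ and $m$ fixed, and with $1/\beta(\xi)$ polynomially bounded in Corollary 1. Its threshold $e_*$ is then exponentially small in $n$.

Two related functions behave differently. One is the future energy. The other is the convex conjugate

$$
\mathcal S(p)=\sup_x\big(p^\top x-\mathcal E^-(x)\big).
$$

**Theorem 3 (Dimension-free radii).** *Both $\mathcal E^+$ and $\mathcal S$ equal the sums of their Taylor series on a Euclidean ball of radius $1/M$. On this ball, $\mathcal H(\nabla\mathcal S(p),p)=0$.*

*Proof.* For complex $\|p\|<1/M$, Lemma 1 gives a holomorphic solution $u(p)$ of $\nabla J(u)=D\Psi(u)^\top p$. For real $p$ in such a ball, $J-p^\top\Psi$ is strictly convex on $\|u\|<r_0$. Therefore

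$$
\mathcal S(p)=p^\top\Psi(u(p))-J(u(p)),\qquad \nabla\mathcal S(p)=\Psi(u(p)).
$$

The equation for $\mathcal S$ holds near $0$ by (8) and Lemma 3, and on the whole ball by analyticity.

For the future energy, repeat the proof of Lemma 2 on $[0,\infty)$ with the additional term $e^{At}x_0$. It shows that $\mathcal Y(x_0,u)=\frac12\int_0^\infty y^\top y\,dt$ is holomorphic on a ball of radius $1/M$, with its first three derivatives bounded by $M$.

The third condition of Assumption 1, applied to shifts of $[0,T]$ with $T\to\infty$, gives $I+\eta D_u^2\mathcal Y(0,0)\ge I/\Lambda$. By Lemma 1, the equation $u+\eta\nabla_u\mathcal Y=0$ has a holomorphic solution $u(x_0)$ for $\|x_0\|<1/M$. For real $x_0$, it minimizes the strictly convex function $\frac12\|u\|^2+\eta\mathcal Y$ on a ball of radius $1/M$. Hence $\mathcal E^+=\mathcal Y+\frac1{2\eta}\int u^\top u$ at $u(x_0)$, with the last term absent for $\eta=0$. This expression is holomorphic in $x_0$. ∎

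**Remark 3.** The statement for $\mathcal E^+$ is in the spirit of infinite-dimensional regularity results such as [20]. Legendre transforms of balancing energies appear in [21].

Al'brekht's method applies directly to the equation for $\mathcal S$. The quadratic term is $\frac12p^\top Yp$, where $Y=V_2^{-1}$ is the stabilizing solution of

$$
AY+YA^\top+BB^\top-\eta YC^\top CY=0 .
$$

For $k\ge3$, the degree $k$ term $\mathcal S_k$ enters the degree $k$ equation only through $p^\top(A-\eta YC^\top C)\nabla\mathcal S_k(p)$. Its coefficient thus solves a $k$-way Lyapunov system of the kind treated in [4], and $Y$ is never inverted.

## IV. Illustrative Examples

### A. A Model with an Explicit Kink

Let $\eta=0$, let $\alpha>0$ be small, and consider

$$
\dot x_1=-x_1+u_1,\qquad \dot x_2=-x_2+x_1^2+\alpha u_2 .
$$

Here $\sigma^2=\alpha^2/2$, and $\beta=2$ in the least controllable direction.

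If $x_1(0)=0$, the input $u_1$ costs $\frac12\int(\dot x_1^2+x_1^2)$ and contributes $q=\int e^tx_1^2$ to $x_2(0)$. The least ratio of cost to contribution is the first Dirichlet eigenvalue $s_0$ of $-\ddot x_1+x_1=2se^tx_1$ on $(-\infty,0)$. The variable $\sqrt{8s}\,e^{t/2}$ turns this into Bessel's equation of order two. So $s_0=j_{2,1}^2/8\approx3.30$, where $j_{2,1}$ is the first positive zero of the Bessel function of order two. It follows that

$$
\mathcal E^-(0,x_2)=\min_{q\ge0}\Big[s_0q+\frac{(x_2-q)^2}{\alpha^2}\Big]
=\begin{cases}x_2^2/\alpha^2,&x_2\le s_0\alpha^2/2,\\[2pt] s_0x_2-s_0^2\alpha^2/4,&x_2>s_0\alpha^2/2,\end{cases}
$$

as long as the value is below $\bar e$.

In the second regime there are two optimal inputs $(\pm u_1,u_2)$, and $u_1(0)\ne0$. At a point of differentiability, both would be extremals with multiplier $\nabla\mathcal E^-$ and would have the same value at $t=0$. Thus $\mathcal E^-$ has a kink along the axis, beginning at energy $s_0^2\sigma^2/2\approx5.4\,\sigma^2$. On this axis the Taylor series terminates at $x_2^2/\alpha^2$, so beyond that energy it converges to the wrong value.

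### B. A Model with Vanishing Brackets

The planar example of [4], taken from [22], is

$$
\dot x_1=-x_1+x_2-x_2^2+(1+2x_2)u,\qquad \dot x_2=-x_2+u .
$$

The three terms of (4) are $(-2,0)^\top$, $(-2,0)^\top$ and $(4,0)^\top$. There is only one input, so $\beta\equiv0$.

Indeed, the coordinates $z=(x_1-x_2^2,\,x_2)$ make the dynamics linear. The open-loop past energy $\frac12z^\top P^{-1}z$ is therefore a quartic polynomial in $x$. This explains the very small residual reported in [4] for the degree four approximation. It also shows that nonlinear terms alone do not force a loss of smoothness.

## V. A High-Dimensional Example: Burgers' Equation

### A. Model Derivation

Consider Burgers' equation with one distributed actuator,

$$
z_t=z_{ss}-zz_s+(1+s)u(t),\qquad z(0,t)=z(1,t)=0 .
$$

Centered differences with mesh width $\delta=1/(n+1)$ give

$$
\dot x_j=\frac{x_{j+1}-2x_j+x_{j-1}}{\delta^2}-x_j\frac{x_{j+1}-x_{j-1}}{2\delta}+(1+j\delta)u, \tag{14}
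$$

for $1\le j\le n$, with $x_0=x_{n+1}=0$. Take any output $y=Cx$ with $\|C\|\le1$, and any $\eta\in[0,1]$.

Then $A=\delta^{-2}D$ with $D=\operatorname{tridiag}(1,-2,1)$. Also $\|B\|\le2\sqrt n$ and $\|F_2\|\le1/\delta$. The bounds of Assumption 1 hold with $\Lambda=4(n+1)^2$, so $M$ is at most a fixed power of $n$. Controllability is verified below.

Let $\mathbf e_j$ be the coordinate vectors, let $\Pi$ reverse the order of the coordinates, and put $T=2I+\Pi$. Then $T$ commutes with $D$, $I\le T\le3I$, and $T^{-1}=(2I-\Pi)/3$. Direct substitution gives

$$
DB=-T\mathbf e_n,\qquad
w:=2F_2(B\otimes B)=-2B-\frac3\delta\,\mathbf e_1+\frac{2-\delta}{\delta}\,T\mathbf e_n. \tag{15}
$$

### B. Convergence under Mesh Refinement

**Theorem 4.** *Let $\varrho=3+2\sqrt2$. There is an absolute constant $c$ such that, for all sufficiently large $n$, the model (14) satisfies*

$$
n^{-c}\varrho^{-2n}\le e_*\le n^{c}\varrho^{-2n}.
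$$

*The Taylor series of $\mathcal E^-$ converges on at most a fraction $n^c\varrho^{-n}$ of the unit ball, and likewise of the ellipsoid $x^\top P^{-1}x\le1$. The Taylor series of $\mathcal E^+$ and $\mathcal S$ converge on the ball of radius $n^{-c}$.*

*Proof.* The eigenvalues of $D$ are $-a_k$, where $a_k=4\sin^2(k\pi\delta/2)$. They satisfy $a_1\ge4\delta^2$ and $2\le a_n<4$. The first component of the $k$th unit eigenvector has square $2\delta\sin^2(k\pi\delta)$.

Put $\chi(\lambda)=\det(\lambda I-D)=\prod_k(\lambda+a_k)$. The three-term recurrence for this determinant gives

$$
\chi(4)=\frac{\varrho^{n+1}-\varrho^{-n-1}}{\varrho-\varrho^{-1}}\in[\varrho^n,2\varrho^n].
$$

Since $\mathbf e_1$ is cyclic for $D$, every vector can be written as $\xi=T^{-1}D\zeta$, where $\zeta=q(D)\mathbf e_1$ and $q$ is a real polynomial of degree less than $n$. By (15), $\xi^\top e^{Dt}B=-\zeta^\top e^{Dt}\mathbf e_n$.

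The $(1,n)$ entry of $(\lambda I-D)^{-1}$ is $1/\chi(\lambda)$, and that of $D^j$ vanishes for $j\le n-2$. These facts and Plancherel's theorem give

$$
\zeta^\top(\lambda I-D)^{-1}\mathbf e_n=\frac{q(\lambda)}{\chi(\lambda)},\qquad
\|\xi\|_P^2=\frac{\delta^2}{2\pi}\int_{\mathbb R}\Big|\frac{q(i\omega)}{\chi(i\omega)}\Big|^2d\omega. \tag{16}
$$

*Lower bound.* By (16), $q(-\lambda)/\chi(\lambda)$ is the Laplace transform of a function with $L^2$ norm $\|\xi\|_P/\delta$. The Cauchy–Schwarz inequality at $\lambda=a_k$ gives

$$
|q(-a_k)|\le\frac{\chi(4)}{\delta\sqrt{2a_1}}\,\|\xi\|_P .
$$

Since $\|\xi\|\le4\max_k|q(-a_k)|$, we obtain $\sigma\ge\delta^2\varrho^{-n}/4$. In particular, $(A,B)$ is controllable. Theorem 1 gives the lower bound on $e_*$.

*Upper bound.* Choose $q(\lambda)=\chi(4)^{-1}\prod_{k<n}(a_k-\lambda)$. All but one of the factors cancel in modulus in (16), so

$$
\|\xi\|_P^2=\frac{\delta^2}{2a_n\chi(4)^2}.
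$$

Moreover,

$$
0<q(-a_k)=\frac{\chi(a_k)}{(a_n+a_k)\chi(4)}\le\frac12,
$$

so $\|\xi\|\le2$.

All terms in the spectral expansion of $-(D\zeta)_1=-\mathbf e_1^\top Dq(D)\mathbf e_1$ are positive. Keeping only $k=n$ gives

$$
-(D\zeta)_1\ge\delta\sin^2(\pi\delta)\frac{\chi(a_n)}{\chi(4)}\ge4\delta^3\Big(\frac{a_n}{4}\Big)^n\ge\delta^3 .
$$

The last step uses $(a_n/4)^n\ge1-n\pi^2\delta^2/4>1/3$. It follows that $\|\xi\|\ge\delta^3/3$.

Expanding the first identity of (16) at $\lambda=\infty$ gives $|\zeta_n|=1/\chi(4)$ and $|(D\zeta)_n|\le8n/\chi(4)$. We also have

$$
\xi^\top B=-\zeta_n,\qquad \xi^\top T\mathbf e_n=(D\zeta)_n,\qquad
\xi^\top\mathbf e_1=\tfrac13\big(2(D\zeta)_1-(D\zeta)_n\big).
$$

Substitution into (15) shows that, for large $n$,

$$
\xi^\top w=-\frac2\delta(D\zeta)_1+O(n^2\varrho^{-n})\ge\delta^2 .
$$

The unit vector $\hat\xi=\xi/\|\xi\|$ therefore satisfies

$$
\beta(\hat\xi)\ge\delta^2/2,\qquad \|\hat\xi\|_P\le2\delta^{-2}\varrho^{-n}.
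$$

Thus $\kappa$ is polynomially bounded, and (6) holds for large $n$. Both $\varepsilon$ and $\varepsilon^2/\sigma$ are at most $\varrho^{-n}$ times a power of $n$. Theorem 2 and Corollary 2 give the remaining claims about $\mathcal E^-$, and Theorem 3 gives those about $\mathcal E^+$ and $\mathcal S$. ∎

The exponential rate corresponds to a factor $\varrho^2\approx34$ in energy per added grid point.

## VI. Conclusion

For stable, linearly controllable polynomial systems that satisfy Assumption 1 and a generic bracket condition, the past energy is smooth up to the smallest Gramian eigenvalue and, apart from polynomial factors, no further. The weak controllability that makes a model reducible thus also shrinks the neighborhood on which smooth, full-dimensional balancing is defined. Raising the polynomial degree cannot enlarge this neighborhood, because the energy function itself is not $C^1$.

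The results have limits. We have not optimized the polynomial factors, so the bounds give exponential rates rather than numerical estimates for a given mesh. The upper bound says nothing when both brackets vanish, as they do for odd drift with a constant input matrix. We have not treated unstable linearizations or the beam model of [4]. Nor do the theorems imply that a particular reduced model built from low-degree coefficients is inaccurate.

The future energy and the conjugate of the past energy keep a radius of convergence that does not depend on the smallest Gramian eigenvalue, and their coefficients solve the same type of tensor equations. A natural next step is to build reduced models from these two functions directly.
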